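# Precedence-Constrained Min Sum Set Cover with Limited Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Precedence-Constrained Min Sum Set Cover (PCMSSC) has a 2-approximation when the sets are disjoint, but conjecturally admits only polynomial factors in general. We ask which families of sets remain easy *whatever* precedence constraints are placed on them. The answer is given by one parameter, $h$: the largest harmonic mean of the frequencies of the items that a sub-family leaves uncovered.

We give a $4h(1+\ln h)$-approximation for arbitrary precedence constraints. Under the Small Set Expansion Hypothesis (SSEH), for every fixed family, factor $h+1-\varepsilon$ is NP-hard on instances made of its disjoint copies and empty sets. Under the same hypothesis, the logarithm cannot be removed in general.

If at least a $\gamma$ fraction of each set lies in no other set, we obtain factor $1+1/\sqrt\gamma$. Under SSEH, this is optimal whenever $1/\sqrt\gamma$ is an integer, and the known factor $2f$ for maximum frequency $f$ is optimal for every $f$. SSEH also implies that the maximum-density subproblem of the standard greedy scheme has threshold $1/\gamma$, and that it has no constant-factor approximation on a class where PCMSSC has a 4-approximation.

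**Keywords and phrases** min sum set cover, precedence constraints, local ratio, curvature, small set expansion

## 1 Introduction

McClintock, Mestre and Wirth [12] introduced PCMSSC and identified precedence graphs on which it is easy for every family of sets. We study the converse question: for which families of sets is it easy under every precedence graph?

**Problem definition.** An instance consists of a family $\mathcal F$ of $m$ sets, with union $U$ of size $n\ge1$, and an acyclic relation $\prec$ on $\mathcal F$. Sets may be repeated or empty. A permutation of $\mathcal F$ is feasible if it places $A$ before $B$ whenever $A\prec B$. We seek a feasible permutation minimizing $\sum_{u\in U}\tau(u)$, where $\tau(u)$ is the position of the first set containing $u$. A sub-family is *closed* if it contains all predecessors of its members. We write $\mathrm{cov}(\mathcal A)$ for the union of a sub-family $\mathcal A$.

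### 1.1 Application

In the test-prioritization model of [12], sets are tests, items are faults, and $\prec$ records dependencies between tests. We want guarantees that hold however complicated the dependencies are, provided the tests are not too redundant.

The largest number of tests that detect one fault is a fragile measure of redundancy. A single fault that breaks every test raises it to $m$. Our parameter $h$ at most doubles even if $n$ such faults are added.

### 1.2 Theoretical context

For disjoint sets, PCMSSC is single-machine scheduling with unit jobs and weighted completion times, which has a 2-approximation [3, 11]. For arbitrary sets, McClintock et al. obtain factor $4\sqrt m$. They also exclude $O(m^{1/12-\varepsilon})$ under a planted dense subgraph conjecture.

Their algorithm repeatedly solves Max-Density Precedence-Closed Subfamily (MDPCS), which asks for a nonempty closed $\mathcal A$ maximizing $|\mathrm{cov}(\mathcal A)|/|\mathcal A|$. An $\alpha$-approximation for this subproblem gives factor $4\alpha$ for PCMSSC. By a different route, rounding a time-indexed linear program, Happach and Schulz [9] obtain factor $2f$ when each item lies in at most $f$ sets.

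**Key parameter definitions.** The *frequency* $f_u$ of an item is the number of sets containing it. A *residue* of $\mathcal F$ is a nonempty set of the form $U\setminus\mathrm{cov}(\mathcal A)$, for any $\mathcal A\subseteq\mathcal F$. The *harmonic overlap* is

$$h(\mathcal F)=\max_{R\text{ a residue}}\ \frac{|R|}{\sum_{u\in R}1/f_u}.$$

It lies between 1 and the maximum frequency. An item is *private* if its frequency is 1. The family is *$\gamma$-private* if every set $S$ has at least $\gamma|S|$ private items. None of these notions involves $\prec$.

### 1.3 Our results

We give a polynomial-time $4h(1+\ln h)$-approximation for every instance. Under SSEH, *every* fixed family gives hardness $h+1-\varepsilon$, once disjoint copies and empty sets are allowed. Consider a class of families closed under disjoint unions and adding empty sets. Assuming SSEH and $\mathrm P\ne\mathrm{NP}$, it therefore admits a constant factor under arbitrary precedence constraints exactly when its harmonic overlap is bounded.

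The table gives our bounds for particular classes. The hardness entries assume SSEH, take the parameters as constants, and omit "$-\varepsilon$".

| Problem | Families | Factor achieved | Hardness |
|---|---|---|---|
| PCMSSC | harmonic overlap $\le h$ | $4h(1+\ln h)$ | $\Omega(h\log h)$ |
| PCMSSC | frequency $\le f$ | $2f$ (first in [9]) | $2f$ |
| PCMSSC | $\gamma$-private | $1+1/\sqrt\gamma$ | $1+1/\sqrt\gamma$, for integer $1/\sqrt\gamma$ |
| MDPCS | $\gamma$-private | $1/\gamma$ | $1/\gamma$ |

The last two rows show that the ordering problem can be quadratically easier than its greedy subproblem, through which the $4\alpha$ bound gives only $4/\gamma$. The separation can even be unbounded. If at least half of every residue is private, PCMSSC has a 4-approximation, while under SSEH every constant factor for MDPCS is NP-hard.

The two middle rows are cases of one bound in $f$ and $\gamma$. When $f>1+1/\sqrt\gamma$ and $1/\sqrt\gamma$ is not an integer, a gap remains between that bound and our hardness result.

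## 2 Reduction to an inequality without precedence constraints

Our algorithms share one scheme, based on the local-ratio method [2]. In each iteration, some uncovered items pay credit at a common rate to every set containing them. A closed sub-family is scheduled once its total credit equals its cardinality. For a function $y$ on sets, write $y(\mathcal X)=\sum_{S\in\mathcal X}y(S)$.

**Algorithm 1** Credit$(\mathcal F,\prec)$

1. Set $\mathcal I\leftarrow\varnothing$ and $y\leftarrow0$, and start with an empty sequence.
2. While $R=U\setminus\mathrm{cov}(\mathcal I)$ is nonempty:
   - (a) Choose a nonempty $Q\subseteq R$, and put $w(S)=|S\cap Q|$.
   - (b) Among closed $\mathcal X\supseteq\mathcal I$ with $w(\mathcal X)>0$, find one minimizing $\lambda=(|\mathcal X|-y(\mathcal X))/w(\mathcal X)$.
   - (c) Append $\mathcal X\setminus\mathcal I$ in topological order. Set $y\leftarrow y+\lambda w$ and $\mathcal I\leftarrow\mathcal X$.
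3. Append the remaining sets in topological order.

Section 3 supplies two rules for choosing $Q$.

Each iteration adds a set, so there are at most $m$ iterations. Minimizing a linear function over closed sub-families is a minimum-cut problem [15]. Dinkelbach's method [5] therefore performs step (b) with $O(mn)$ cuts, because the denominator is an integer between 1 and $mn$. After $i$ iterations, the credits have a common denominator of at most $(mn)^i$. The scheme thus runs in polynomial time.

For a permutation $\pi$, let $w_\pi(u)$ be the total $w$-weight of the sets up to and including the first one containing $u$.

▶ **Lemma 1.** *Suppose that, in every iteration, every permutation $\pi$ of $\mathcal F$ satisfies*

$$w(\mathcal F)\,|R|\le\rho\sum_{u\in R}w_\pi(u).\tag{1}$$

*Then* Credit *returns a $\rho$-approximation.*

**Proof.** We use the following invariant.

▶ **Claim 2.** *Every $\lambda$ is nonnegative. After each iteration, $y(\mathcal I)=|\mathcal I|$, and $y(\mathcal Y)\le|\mathcal Y|$ for every closed $\mathcal Y$.*

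Index $R$, $w$ and $\lambda$ by iteration. An item first covered in iteration $i$ belongs to $R_j$ exactly when $j\le i$. Its cover time is at most the size of $\mathcal I$ after iteration $i$. By the claim, this is at most $\sum_{j\le i}\lambda_jw_j(\mathcal F)$. The algorithm's cost is therefore at most

$$\sum_j\lambda_j\,w_j(\mathcal F)\,|R_j|.$$

Now let $\pi$ be optimal. Its prefixes are closed, so the length of each is at least its final credit. Hence $\pi$ covers $u$ no earlier than time $\sum_j\lambda_j(w_j)_\pi(u)$. Its cost is at least

$$\sum_j\lambda_j\sum_{u\in R_j}(w_j)_\pi(u).$$

Inequality (1) compares the two sums term by term. ◀

**Proof of Claim 2.** The invariant holds initially. Before an update, let $\mathrm{sl}(\mathcal Y)=|\mathcal Y|-y(\mathcal Y)$. By induction, this slack is nonnegative on closed sub-families and zero on $\mathcal I$, so $\lambda\ge0$.

Unions and intersections of closed sub-families are closed, and $w$ vanishes on $\mathcal I$. For every closed $\mathcal Y$, then,

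$$\mathrm{sl}(\mathcal Y)=\mathrm{sl}(\mathcal Y\cup\mathcal I)+\mathrm{sl}(\mathcal Y\cap\mathcal I)\ge\mathrm{sl}(\mathcal Y\cup\mathcal I)\ge\lambda\,w(\mathcal Y\cup\mathcal I)=\lambda\,w(\mathcal Y).$$

The update keeps all these slacks nonnegative, and makes the slack of $\mathcal X$ zero. ◀

## 3 Algorithms for families with limited overlap

Inequality (1) does not mention $\prec$. It remains to choose $Q$ so that it holds with a small $\rho$.

### 3.1 Harmonic overlap

Let $R_{\le x}=\{u\in R:f_u\le x\}$. The *threshold rule* chooses an integer $x\in[1,m]$ maximizing $|R_{\le x}|/x$, and sets $Q=R_{\le x}$.

▶ **Theorem 3.** *With the threshold rule,* Credit *is a $4h(1+\ln h)$-approximation, where $h=h(\mathcal F)$. If at least half the items of every residue are private, it is a 4-approximation.*

**Proof.** Fix an iteration, and put $K=x|R|/|Q|\ge1$. We have $w(\mathcal F)=\sum_{u\in Q}f_u\le x|Q|$.

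A prefix covering $i$ items of $Q$ has weight at least $i$. Thus $\sum_{u\in Q}w_\pi(u)\ge|Q|^2/2$ for every $\pi$, and (1) holds with $\rho=2K$. If half of $R$ is private, comparison with the threshold 1 gives $K\le2$. This proves the second statement.

In general, the choice of $x$ gives $|R_{\le t}|\le|R|\min\{1,t/K\}$ for every real $t\ge1$. Therefore

$$\frac{|R|}{h}\le\sum_{u\in R}\frac1{f_u}=\int_1^\infty\frac{|R_{\le t}|}{t^2}\,dt\le|R|\,\frac{1+\ln K}{K}.$$

So $K/(1+\ln K)\le h$, and the left side is increasing for $K\ge1$. At $K_0=2h(1+\ln h)$ it exceeds $h$, since

$$1+\ln K_0=1+\ln2+\ln h+\ln(1+\ln h)<2(1+\ln h).$$

Hence $K\le K_0$, and Lemma 1 applies. ◀

### 3.2 Private items

The *full rule* sets $Q=R$. For $\gamma\in[0,1]$, $z\in(0,1]$ and an integer $f\ge1$, define

$$\varphi_\gamma(z)=\frac{2\,(\gamma+(1-\gamma)z)}{\gamma+(1-\gamma)z^2},\qquad\rho(f,\gamma)=\max_{1/f\le z\le1}\varphi_\gamma(z).$$

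The derivative of $\varphi_\gamma$ has the sign of $(1-\gamma)(\gamma(1-z)^2-z^2)$. For $\gamma>0$, the maximum on $(0,1]$ is therefore attained at $z=\sqrt\gamma/(1+\sqrt\gamma)$, where the value is $1/z$. Consequently,

$$\rho(f,\gamma)=\begin{cases}\dfrac{2f(\gamma f+1-\gamma)}{\gamma f^2+1-\gamma}&\text{if }f\le1+1/\sqrt\gamma,\\[2ex]1+1/\sqrt\gamma&\text{otherwise.}\end{cases}$$

For $\gamma=0$, the first case always applies and gives $2f$.

▶ **Theorem 4.** *With the full rule,* Credit *is a $\rho(f,\gamma)$-approximation on $\gamma$-private families of frequency at most $f$. In particular, its factor is at most $\min\{2f,\,1+1/\sqrt\gamma\}$.*

**Proof.** Fix an iteration and a permutation $\pi$, and let $W=w(\mathcal F)$. A set $S$ with $w(S)>0$ is unscheduled, so all its private items lie in $R$. There are at least $\gamma|S|\ge\gamma w(S)$ of them. It follows that

$$W\ge|R|=\sum_S\sum_{u\in S\cap R}\frac1{f_u}\ge\Big(\gamma+\frac{1-\gamma}f\Big)W.$$

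We may thus write $|R|=(\gamma+(1-\gamma)z)W$ for some $z\in[1/f,1]$.

Run the sets in order $\pi$, giving $S$ duration $w(S)$. Let $N(t)$ count the items of $R$ that are not covered by the sets finished by time $t$.

The finished sets cover at most $t$ items of $R$, so $N(t)\ge|R|-t$. The unfinished sets have weight at least $W-t$, and their private items are uncovered, so $N(t)\ge\gamma(W-t)$. Using the first bound until time $zW$ and the second afterwards,

$$\sum_{u\in R}w_\pi(u)=\int_0^WN(t)\,dt\ \ge\ zW|R|-\frac{z^2W^2}2+\frac{\gamma(1-z)^2W^2}2=\frac{\gamma+(1-\gamma)z^2}{2}\,W^2.$$

The right side equals $W|R|/\varphi_\gamma(z)$. Hence (1) holds with $\rho=\rho(f,\gamma)$. ◀

The algorithm needs neither $f$ nor $\gamma$ as input. For example, if sets have at most $s$ items and each nonempty set has a private item, its factor is at most $1+\sqrt s$.

## 4 Hardness of approximation

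For a vertex set $Z$ in a regular graph $G=(V,E)$, let $\mu(Z)=|Z|/|V|$. Let $\Phi(Z)$ be the probability that a random neighbor of a random vertex of $Z$ lies outside $Z$. We use the hypothesis of Raghavendra and Steurer [16], in the equivalent form due to Raghavendra, Steurer and Tulsiani [17]; see also [10, Conjecture 8].

▶ **Conjecture 5** (SSEH). *For all $\eta>0$ and $M\ge1$, there is $\delta\in(0,1/(2M)]$ for which it is NP-hard to distinguish between two cases:*

- *some $Z$ with $\mu(Z)=\delta$ has $\Phi(Z)\le\eta$;*
- *every $Z$ with $\delta/M\le\mu(Z)\le\delta M$ has $\Phi(Z)\ge1-\eta$.*

The bound on $\delta$ is usually implicit, since sets of half the vertices cannot all expand almost perfectly. We take $G$ to be a regular multigraph of polynomial degree. Edge weights can be removed by rounding transition probabilities down to multiples of $|V|^{-2}$ and adding loops, which changes each expansion by at most $1/|V|$.

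▶ **Theorem 6.** *Assume SSEH and fix $\varepsilon>0$. It is NP-hard to approximate PCMSSC within each of the following factors.*

*(a) $h(\Gamma)+1-\varepsilon$, on families consisting of disjoint copies of $\Gamma$ and empty sets, for any fixed family $\Gamma$.*

*(b) $\max_{j\in\{1,\dots,f\}}\varphi_\gamma(1/j)-\varepsilon$, on $\gamma$-private families of frequency at most $f$, for any fixed $f$ and $\gamma$. This equals $\rho(f,\gamma)-\varepsilon$ if $f\le1+1/\sqrt\gamma$ or $1/\sqrt\gamma$ is an integer.*

*(c) $(h\log_2h)/16-\varepsilon$, on families of harmonic overlap at most $h$, for any fixed power of two $h\ge4$.*

Theorems 3 and 6(a) answer our question.

▶ **Corollary 7.** *Assume SSEH and $\mathrm P\ne\mathrm{NP}$. Let $\mathcal K$ be a class of families closed under disjoint unions and adding empty sets. PCMSSC with sets from $\mathcal K$ and arbitrary precedence constraints has a polynomial-time constant-factor approximation if and only if $h$ is bounded on $\mathcal K$.*

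The same construction determines the threshold for density.

▶ **Theorem 8.** *Let $\alpha=1/(\gamma+(1-\gamma)/f)$. On $\gamma$-private families of frequency at most $f$, MDPCS has a polynomial-time $\alpha$-approximation. Under SSEH, factor $\alpha-\varepsilon$ is NP-hard for all fixed $f$, $\gamma$ and $\varepsilon>0$. Also under SSEH, every constant factor is NP-hard on families in which at least half of every residue is private.*

Letting $f$ grow gives the threshold $1/\gamma$.

All the lower bounds start from the next lemma, proved in Section 4.3. It is a many-color version of Manurangsi's hypergraph bisection lemma [10, Lemma 4], with an additional cyclic symmetry. The symmetry lets us place sets at prescribed offsets in a good schedule without knowing that schedule.

▶ **Lemma 9.** *Assume SSEH. For every $\xi\in(0,1)$ there is an integer $k\ge1/\xi$ with the following property. Given finite sets $\mathcal B$ and $\mathcal T$, a subset $P(T)\subseteq\mathcal B$ for each $T\in\mathcal T$, and a permutation $\sigma$ of $\mathcal T$, it is NP-hard to distinguish between these cases.*

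- **Yes.** *There are disjoint $\mathcal B_0,\dots,\mathcal B_{k-1}\subseteq\mathcal B$, each of size at most $|\mathcal B|/k$. There are also a $\sigma$-invariant $\mathcal T'\subseteq\mathcal T$ with $|\mathcal T'|\ge(1-\xi)|\mathcal T|$, and a map $\chi:\mathcal T'\to\mathbb Z_k$, such that $P(T)\subseteq\mathcal B_{\chi(T)}$ and $\chi(\sigma T)=\chi(T)+1$ on $\mathcal T'$.*
- **No.** *Every $X\subseteq\mathcal B$ with $|X|\le(1-\xi)|\mathcal B|$ contains $P(T)$ for at most a $\xi$ fraction of the $T\in\mathcal T$.*

### 4.1 Building a block

Fix a family $\Gamma$, a sub-family $\mathcal A$, and the residue $R$ that $\mathcal A$ leaves. In Sections 4.1 and 4.2, $o(1)$ denotes a quantity that tends to zero with $\xi$, for fixed $\Gamma$, uniformly over the instances of Lemma 9.

An *offset vector* is a map $a:\Gamma\setminus\mathcal A\to\mathbb Z_k$. We use one of two lists of offset vectors.

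- **Independent offsets.** The list contains every offset vector.
- **Even offsets.** Here $\mathcal A=\varnothing$ and $\Gamma=\{S_i:i\in\mathbb Z_N\}$. We require that, for each item, the indices of its sets form a coset of a subgroup of $\mathbb Z_N$. The list contains only $a(S_i)=\lfloor ik/N\rfloor$, for $0\le i<N$.

A *block* has one copy of $\Gamma$, on fresh items, for each pair $(T,a)$ with $T\in\mathcal T$ and $a$ in the list. Let $c$ be the number of copies.

The block also has equally many empty *setup sets* for each element of $\mathcal B$, and $\Lambda$ of them in total. We take $\Lambda$ polynomially large, with $c|\Gamma|\le\xi\Lambda$. In copy $(T,a)$, each $S\notin\mathcal A$ is preceded by all setup sets of the elements of $P(\sigma^{a(S)}T)$, reading offsets as integers in $[0,k)$. There are no other constraints.

▶ **Lemma 10.** *In the No case, a closed sub-family with at most $(1-\xi)\Lambda$ setup sets covers an item of $R$ in at most $|\Gamma|\xi c$ copies.*

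*In the Yes case, there are nested closed sub-families $\mathcal C(\theta)$, for $\theta\in[0,1]$, of size at most $(\theta+2\xi)\Lambda$. Each covers all copies of the items outside $R$. For $u\in R$, the fraction of copies of $u$ that $\mathcal C(\theta)$ leaves uncovered is at most*

$$(1-\theta)^{f_u}+o(1)\ \text{ with independent offsets},\qquad\max\{0,1-f_u\theta\}+o(1)\ \text{ with even offsets}.$$

**Proof.** In the No case, let $X$ consist of the elements of $\mathcal B$ all of whose setup sets are chosen. Then $|X|\le(1-\xi)|\mathcal B|$. For fixed $a$ and $S$, the map $T\mapsto\sigma^{a(S)}T$ is a bijection. So each $S\notin\mathcal A$ can be chosen in at most $\xi c$ copies, and a union bound over $S$ proves the statement.

In the Yes case, let $\mathcal C(\theta)$ contain the setup sets of each $\mathcal B_j$ with $0\le j<\theta k$. Add every non-setup set whose predecessors are all among these. The size bound follows from $1/k\le\xi$ and $c|\Gamma|\le\xi\Lambda$. All copies of $\mathcal A$ are included.

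For $T\in\mathcal T'$, the set $S$ of copy $(T,a)$ is included whenever $(\chi(T)+a(S))\bmod k<\theta k$. With independent offsets, these events are independent over $S$ for a random $a$, and each has probability at least $\theta$. This gives the first bound.

For even offsets, note that $\chi$ is equidistributed on $\mathcal T'$, because $\sigma$ cycles its color classes. The cyclic gaps between the $f_u$ offsets belonging to $u$ are all at least $k/f_u-1$. Hence at least $f_u\min\{\theta k,\,k/f_u-1\}$ of the $k$ colors cause $u$ to be covered. This gives the second bound. ◀

### 4.2 The approximation gaps

The cost of a permutation is the sum, over $t\ge0$, of the number of items missed by its first $t$ sets. We measure cost in units of $c\Lambda$.

By Lemma 10, a single block costs at least $|R|-o(1)$ in the No case. In the Yes case, schedule the sub-families $\mathcal C(\theta)$ in increasing order, followed by the remaining sets. A block has at most $(1+\xi)\Lambda$ sets. Integrating the bounds of Lemma 10 over $\theta$ therefore gives cost at most

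$$\sum_{u\in R}\frac1{f_u+1}+o(1)\quad\text{or}\quad\sum_{u\in R}\frac1{2f_u}+o(1),\tag{2}$$

for independent and even offsets respectively.

**Proof of Theorem 6.** *(a)* Choose a residue $R$ attaining $h=h(\Gamma)$, and use independent offsets. Apply Jensen's inequality to the concave function $x/(1+x)$ at the points $1/f_u$. It gives $\sum_{u\in R}1/(f_u+1)\le|R|/(h+1)$. By (2), the gap is at least $h+1-o(1)$.

*(b)* It suffices to treat $j=f$. By continuity, we may increase $\gamma$ slightly if necessary and assume $\gamma=p/(p+q)$ for nonnegative integers $p,q$.

Let $\Gamma(f,p,q)$ have $f$ sets. Each has $p$ items of its own, and $q$ further items are common to all of them. This family is $\gamma$-private and allows even offsets. By (2), the gap tends to at least

$$\frac{fp+q}{fp/2+q/(2f)}=\varphi_\gamma(1/f).$$

*(c)* Write $h=2^{b+1}$ and $N=4^b$. For $j=1,\dots,b$, let $\Gamma_j$ have sets indexed by $\mathbb Z_N$. It has $2^bN$ *common* items, which lie in all its sets. For each coset of the subgroup of order $2^j$, it also has $4^j$ *rare* items lying in exactly the sets of that coset. This makes $2^jN$ rare items, each of frequency $2^j$.

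The whole universe of $\Gamma_j$ has at most $hN$ items and satisfies $\sum1/f_u\ge N$. Every other residue contains only rare items. Thus each residue satisfies $|R|\le h\sum_{u\in R}1/f_u$. This inequality is preserved under disjoint unions.

Take the disjoint union of $b$ blocks, one for each $\Gamma_j$. Build them all from the same instance of Lemma 9, with even offsets and the same $\Lambda$.

In the No case, the $i$th block to have more than $(1-\xi)\Lambda$ setup sets scheduled reaches that point after time $i(1-\xi)\Lambda$. The common items alone therefore cost at least $2^bN\,b(b+1)/2-o(1)$.

In the Yes case, first schedule $\mathcal C(1/N)$ in every block. Then extend block $j$ to $\mathcal C(2^{-j})$, for $j=b,b-1,\dots,1$. Apart from an $o(1)$ fraction, the common items are covered by time $(b/N+o(1))\Lambda$. Likewise, the rare items of block $j$ are covered by time $(b/N+2^{1-j}+o(1))\Lambda$. Up to $o(1)$, the cost is at most

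$$b\,2^bN\cdot\frac bN+\sum_{j=1}^b2^jN\Big(\frac bN+2^{1-j}\Big)\le b(b+2)2^b+2bN\le4bN.$$

The gap tends to at least $2^b(b+1)/8=(h\log_2h)/16$. ◀

**Proof of Theorem 8.** By minimum cuts, find a nonempty closed $\mathcal X$ maximizing $\sum_{S\in\mathcal X}|S|/|\mathcal X|$. This maximum is at least the optimal density. The approximation factor follows from

$$|\mathrm{cov}(\mathcal X)|\ge\sum_{S\in\mathcal X}\sum_{u\in S}\frac1{f_u}\ge\frac1\alpha\sum_{S\in\mathcal X}|S|.$$

For hardness, take the block for $\Gamma(f,p,q)$ used above. Add $\lceil\sqrt\xi\,\Lambda\rceil$ further empty sets that precede every non-setup set. We measure density in units of $c/\Lambda$.

In the Yes case, $\mathcal C(1/f)$ together with the new sets has size at most $(1/f+o(1))\Lambda$. It covers at least $(p+q-o(1))c$ items, so its density is at least $f(p+q)-o(1)$.

In the No case, a closed sub-family with more than $(1-\xi)\Lambda$ setup sets has density at most $fp+q+o(1)$. Any other closed sub-family covers at most $f\xi c(fp+q)$ items. If it covers anything, it has at least $\sqrt\xi\Lambda$ sets, so its density is $o(1)$. The gap tends to at least $f(p+q)/(fp+q)=\alpha$.

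Finally, take $p=1$ and $q=f$. Half the items of a copy are private, and choosing any of its sets leaves only private items. At least half of every residue is therefore private. The gap is $(f+1)/2$, which is unbounded. ◀

### 4.3 Proof of Lemma 9

As in Manurangsi's reduction [10], we combine the technique of Raghavendra, Steurer and Tulsiani [17] with the subcube test of Bansal and Khot [1]. The cyclic alphabet follows Svensson [18].

Let $\Omega$ be a finite set with the uniform measure. For $\omega\in\Omega^r$ and a sequence $D$ of indices, let $\mathrm{Cube}(\omega,D)$ be the set of points agreeing with $\omega$ outside $D$. Write $\mathrm{Inf}^d_i$ for the degree-$d$ influence of coordinate $i$. These influences sum to at most $d$ for a $\{0,1\}$-valued function. We need the following consequence of the "It Ain't Over Till It's Over" theorem [14].

▶ **Theorem 11** ([18, Theorem 4.1]). *For all $\varepsilon,\delta_0>0$ and every $\Omega$, there are $\beta>0$ and integers $t,d$ with the following property. Let $g_1,\dots,g_t:\Omega^r\to\{0,1\}$ each have mean at least $\delta_0$. Suppose that no coordinate $i$ has $\mathrm{Inf}^d_i>\beta$ for two of them. Then, for independent uniform $\omega\in\Omega^r$ and $D\in[r]^{\varepsilon r}$, the probability that they all vanish on $\mathrm{Cube}(\omega,D)$ is at most $\delta_0$.*

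Call a coordinate *influential* if its degree-$d$ influence exceeds $\beta$.

**Choosing the parameters.** Fix constants in the following order.

1. An integer $K\ge1$ with $e^{-K}\le\xi/4$, a prime $k\ge8K/\xi$, and an integer $L\ge32/\xi^3$. Put $\Omega=\mathbb Z_k\times[L]$.
2. A unit fraction $\varepsilon$ with $2KL\varepsilon\le\xi/4$.
3. The constants $\beta,t,d$ of Theorem 11 for $\delta_0=\xi/4$. We may assume $\beta\le1\le d$.
4. An integer $\ell\ge2$ with $\Pr[\mathrm{Bin}(\ell,1/2)<t]\le\xi/4$.
5. A unit fraction $\nu$ with $8KL\ell\nu\le\xi/4$.
6. A sufficiently small $\eta\le\nu$ and a sufficiently large $M\ge1/\varepsilon$, as required at the end of the proof.

Take $\delta$ from SSEH. Since $\delta\le\varepsilon$, there is a multiple $r$ of $1/\varepsilon$ with $KL\le r\delta\le2KL$.

**Construction.** Let $\mathcal B=V^r\times\Omega^r$, and write $\omega_i=(x_i,z_i)$. The *sample* of $(B,\omega)\in\mathcal B$ is the multiset $\{(B_i,x_i):z_i=1\}$.

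Consider the following experiment.

- Choose $A\in V^r$ uniformly.
- Independently for every $j\in[\ell]$ and $i\in[r]$, let $B^j_i$ be a random neighbor of $A_i$. With probability $\nu$, replace it by a uniform vertex.
- Choose $\omega\in\Omega^r$ and $D\in[r]^{\varepsilon r}$ uniformly.

The underlying uniform choices have polynomially many equally likely outcomes. These outcomes form $\mathcal T$. For an outcome $T$, let $P(T)$ contain every element of $\mathcal B$ that has the same sample as some $(B^j,\omega')$, with $j\in[\ell]$ and $\omega'\in\mathrm{Cube}(\omega,D)$. The permutation $\sigma$ adds 1 to every $x_i$.

**A non-expanding set.** Suppose $\mu(Z)=\delta$ and $\Phi(Z)\le\eta$. The *core* of a sample is the multiset of the values $x_i$ in its pairs with $B_i\in Z$.

Since $k$ is prime, translation acts freely on the multisets over $\mathbb Z_k$ of size between 1 and $k-1$. We can therefore color these multisets by $\mathbb Z_k$ so that translating by 1 raises the color by 1. Let $\mathcal B_j$ consist of the elements whose core has color $j$. Translation shows that these $k$ disjoint sets have equal size.

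Put $J=\{i:A_i\in Z\}$. Let $\mathcal T'$ consist of the outcomes for which

1. $\{i:B^j_i\in Z\}=J$ for every $j$;
2. $D$ avoids $J$; and
3. between 1 and $k-1$ indices $i\in J$ have $z_i=1$.

These conditions do not involve the $x_i$, so $\mathcal T'$ is $\sigma$-invariant. For $T\in\mathcal T'$, every element of $P(T)$ has core $\{x_i:i\in J,\ z_i=1\}$. Define $\chi(T)$ to be its color. Then $P(T)\subseteq\mathcal B_{\chi(T)}$ and $\chi(\sigma T)=\chi(T)+1$.

Condition 1 fails with probability at most $r\ell(2\delta\eta+2\delta\nu)\le\xi/4$. Condition 2 fails with probability at most $\varepsilon r\delta\le\xi/4$. The count in condition 3 is binomial with mean in $[K,2K]$, so that condition fails with probability at most $e^{-K}+2K/k\le\xi/2$. We are in the Yes case.

**No non-expanding set.** Now let $G$ satisfy the second case of SSEH. Suppose, for a contradiction, that some $X$ with $|X|\le(1-\xi)|\mathcal B|$ contains $P(T)$ with probability greater than $\xi$.

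Set $g_B(\omega)=1$ if some element outside $X$ has the same sample as $(B,\omega)$, and $g_B(\omega)=0$ otherwise. Then $P(T)\subseteq X$ exactly when every $g_{B^j}$ vanishes on $\mathrm{Cube}(\omega,D)$. Permuting the coordinates of $B$ and $\omega$ together preserves the sample. Hence permuting $B$ permutes the influential coordinates of $g_B$ in the same way.

Let $\bar g(B)=\mathbf E_\omega\,g_B(\omega)$. Its mean over uniform $B$ is at least $\xi$.

▶ **Claim 12.** *The variance of $\bar g(B)$ is at most $1/L$.*

**Proof of Claim 12.** For fixed $\omega$, let $\sum_{I\subseteq[r]}g^I_\omega$ be the orthogonal (Efron–Stein) decomposition of $B\mapsto g_B(\omega)$. The term $g^I_\omega$ vanishes unless $z_i=1$ for all $i\in I$, an event of probability $L^{-|I|}$. By Cauchy–Schwarz,

$$\|\mathbf E_\omega\,g^I_\omega\|_2^2\le L^{-|I|}\,\mathbf E_\omega\|g^I_\omega\|_2^2.$$

The left sides, summed over nonempty $I$, give the variance. The claim follows because $\sum_I\|g^I_\omega\|_2^2\le1$. ◀

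By Chebyshev's inequality, $\Pr[\bar g(B)<\xi/2]\le4/(L\xi^2)\le\xi/8$. Each $B^j$ is uniform on $V^r$. So, for all but a $\xi/4$ fraction of the choices of $A$, the conditional probability that $\bar g(B^j)\ge\xi/2$ is at least $1/2$.

The $B^j$ are independent given $A$. With probability at least $1-\xi/2$, therefore, at least $t$ of the functions $g_{B^j}$ have mean at least $\xi/2$. If, in addition, no two of the $\ell$ functions share an influential coordinate, Theorem 11 bounds the conditional probability of $P(T)\subseteq X$ by $\xi/4$. Thus some two share an influential coordinate with probability at least $\xi/4$. By symmetry,

$$\Pr[\text{coordinate 1 is influential for both }g_{B^1}\text{ and }g_{B^2}]\ge\frac\zeta r,\qquad\text{where }\zeta=\frac\xi{4\ell^2}.\tag{3}$$

Fix $A_2,\dots,A_r$ so that (3) holds conditionally. Let $s(v)$ be the probability that coordinate 1 is influential for $g_{B^1}$, given that the neighbor drawn for $B^1_1$, before any replacement, is $v$. This does not depend on $A_1$. Let $Gs(v)$ be the average of $s$ over the neighbors of $v$. Conditional independence turns (3) into

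$$\mathbf E_v[Gs(v)^2]\ge\zeta/r.$$

▶ **Claim 13.** *$\mathbf E_v\,s(v)\le C/r$, where $C=d/(\beta\nu)$.*

**Proof of Claim 13.** Take $v$ uniform. Condition on the set $I\subseteq\{2,\dots,r\}$ of replaced coordinates of $B^1$, and on the values of $B^1$ outside $I\cup\{1\}$. The coordinates in $I\cup\{1\}$ are independent uniform vertices, so they are equally likely to be influential. At most $d/\beta$ coordinates are influential. Hence

$$\mathbf E_v\,s(v)\le\frac d\beta\,\mathbf E\frac1{1+|I|}=\frac d\beta\cdot\frac{1-(1-\nu)^r}{\nu r}\le\frac Cr.\qquad◀$$

Put $\kappa=\zeta/(2C)$, and define

$$Z_1=\{v:Gs(v)\ge\kappa\},\qquad Z_2=\{v:s(v)\ge\kappa/2\},\qquad Z=Z_1\cup Z_2.$$

Regularity gives $\mathbf E\,Gs=\mathbf E\,s$. Thus $\zeta/r\le\mathbf E[(Gs)^2]\le\mu(Z_1)+\kappa C/r$, and so $\mu(Z_1)\ge\zeta/(2r)$. Markov's inequality gives $\mu(Z)\le3C/(\kappa r)$. Every vertex of $Z_1$ sends at least a $\kappa/2$ fraction of its edges into $Z_2$. Consequently,

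$$1-\Phi(Z)\ge\frac{\zeta\kappa^2}{12C},\qquad\frac\zeta{4KL}\le\frac{\mu(Z)}\delta\le\frac{3C}{\kappa KL}.$$

None of these three bounds depends on $\eta$ or $M$. Choosing $\eta$ small enough and $M$ large enough makes $Z$ contradict the assumption on $G$. We are in the No case, and Lemma 9 follows. ◀

## 5 Related work

Without precedence constraints, Feige, Lovász and Tetali [6] show that the approximation threshold of Min Sum Set Cover is 4. Happach, Hellerstein and Lidbetter [8] extend the $4\alpha$ reduction of [12] to a broad class of min-sum ordering problems. Theorems 3 and 8 show that, under SSEH, its guarantee can exceed the best achievable factor by an unbounded ratio. Szyfelbein and Dereniowski [20] treat partial covering and decision trees under general, in-forest and out-forest constraints.

The closest algorithmic result is the factor $2f$ of Happach and Schulz [9]. Theorem 4 recovers it combinatorially, and Theorem 6(b) supplies the matching conditional lower bound. For $f=1$, Bansal and Khot [1] proved hardness $2-\varepsilon$ for the underlying scheduling problem under a variant of the Unique Games Conjecture. The disjoint case of inequality (1) is essentially the observation behind the 2-approximations of [3, 11]. Local ratio has been applied to other completion-time objectives, for example by Mestre [13].

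A family is $\gamma$-private exactly when its coverage function has total curvature at most $1-\gamma$, in the sense of Conforti and Cornuéjols [4]. Sviridenko, Vondrák and Ward [19] give optimal curvature-dependent bounds for submodular maximization. Fokkink, Lidbetter and Végh [7] use curvature for ordering problems with a submodular cost and a *supermodular* weight, whereas coverage is a submodular weight.

## References

1. N. Bansal and S. Khot. Optimal long code test with one free bit. In *FOCS*, 2009.
2. R. Bar-Yehuda and S. Even. A local-ratio theorem for approximating the weighted vertex cover problem. *Annals of Discrete Mathematics*, 25, 1985.
3. C. Chekuri and R. Motwani. Precedence constrained scheduling to minimize sum of weighted completion times on a single machine. *Discrete Applied Mathematics*, 98, 1999.
4. M. Conforti and G. Cornuéjols. Submodular set functions, matroids and the greedy algorithm. *Discrete Applied Mathematics*, 7, 1984.
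5. W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 13, 1967.
6. U. Feige, L. Lovász and P. Tetali. Approximating min sum set cover. *Algorithmica*, 40, 2004.
7. R. Fokkink, T. Lidbetter and L. A. Végh. On submodular search and machine scheduling. *Mathematics of Operations Research*, 44, 2019.
8. F. Happach, L. Hellerstein and T. Lidbetter. A general framework for approximating min sum ordering problems. arXiv:2004.05954.
9. F. Happach and A. S. Schulz. Approximation algorithms and LP relaxations for scheduling problems related to min-sum set cover. arXiv:2001.07011.
10. P. Manurangsi. Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the Small Set Expansion Hypothesis. arXiv:1705.03581.
11. F. Margot, M. Queyranne and Y. Wang. Decompositions, network flows, and a precedence constrained single-machine scheduling problem. *Operations Research*, 51, 2003.
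12. J. McClintock, J. Mestre and A. Wirth. Precedence-constrained min sum set cover. In *ISAAC*, article 55, 2017.
13. J. Mestre. Adaptive local ratio. *SIAM Journal on Computing*, 39, 2010.
14. E. Mossel, R. O'Donnell and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Annals of Mathematics*, 171, 2010.
15. J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. *Management Science*, 22, 1976.
16. P. Raghavendra and D. Steurer. Graph expansion and the unique games conjecture. In *STOC*, 2010.
17. P. Raghavendra, D. Steurer and M. Tulsiani. Reductions between expansion problems. In *CCC*, 2012.
18. O. Svensson. Hardness of vertex deletion and project scheduling. *Theory of Computing*, 9, 2013. Theorem numbering follows arXiv:1206.3408.
19. M. Sviridenko, J. Vondrák and J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. arXiv:1311.4728.
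20. M. Szyfelbein and D. Dereniowski. Precedence-constrained decision trees and coverings. arXiv:2602.21312.
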